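# Sparse Message Passing Makes Overfitting Benign on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of graph neural networks (GNNs) is commonly explained by their convergence to manifold neural networks (MNNs). This explanation does not cover networks that fit noisy training labels exactly. We prove that in this overfitting regime the manifold limit can give the wrong answer. We study an infinitely wide ReLU graph convolutional network of any fixed depth $L\ge2$, with all layers trained and no regularization. The graph is sampled from a $d$-dimensional manifold, has degree $\Delta$, and carries $n$ noisy labels. If $\Delta$ lies between a power of $\log n$ and $n^{2/d-\varepsilon}$, the network interpolates the labels and is consistent for every square-integrable regression function. Its manifold limit, trained on the same labels, is inconsistent for every regression function under Gaussian noise. So is the GNN itself once $\Delta\ge n^{2/d}\log n$, which shows that the exponent $2/d$ is sharp. The dimensions of the manifold and of the input signal are fixed throughout. The proof shows that the discretization error of the graph acts as a ridge penalty.

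## 1 Introduction

Graph convolutional networks (Kipf & Welling, 2017; Hamilton et al., 2017) are standard tools for predicting node labels. A successful way to study their generalization is to sample the graph from a continuous model and compare the GNN with its limit. Wang et al. (2025) do this for manifolds. They bound the gap between empirical and statistical risk by two terms: the error of approximating an MNN by a GNN, and the spacing of the sample on the manifold.

Their experiments also exhibit an *overfitting regime*. On five of their eight datasets the training accuracy is 100% at every training set size, and the test error still falls as labels are added. When labels are noisy, no vanishing bound on the gap can describe such a network, since its empirical risk is zero and its statistical risk is at least the noise level. The relevant question is whether it approaches the Bayes risk, that is, whether overfitting is *benign*.

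The manifold model suggests that it does not. Interpolation by wide ReLU networks is inconsistent in fixed dimension (Haas et al., 2023), and the MNN lives on a space of fixed dimension $d$.

We show that this reasoning is correct for the MNN and incorrect for the GNN. Each node averages hidden features over $\Delta$ neighbors, so its representation differs from the manifold limit by a fluctuation of size $\Delta^{-1/2}$. After a nonlinear layer this fluctuation is infinite-dimensional. When it exceeds the spacing $n^{-1/d}$ of the labeled points, the network stores the label noise in the fluctuations, where it has almost no effect on other nodes. Our contributions are as follows.

1. We prove that an interpolating GNN on a sparse sampled graph is consistent for every regression function (Theorem 1) and attains the Bayes classification error (Corollary 1).
2. We prove that its manifold limit is inconsistent, as is the same GNN on a dense graph (Theorem 2). The transition occurs at degree $n^{2/d+o(1)}$.
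3. We show that the tangent kernel on a sparse graph is, up to a small error, a low-rank matrix plus a diagonal matrix of order $\Delta^{-1/2}(\log n)^{-(d+3)/(2d)}$ (Propositions 4 and 5).

To our knowledge, Theorem 1 is the first consistency result for interpolation by a standard ReLU architecture of fixed depth whose input features have fixed dimension.

## 2 Related works

### 2.1 Generalization of GNNs

**Limit models.** GNNs converge to continuous networks on random graphs (Keriven et al., 2020), and their tangent kernels converge on graphons (Krishnagopal & Ruiz, 2023). Wang et al. (2025) and Keriven & Viegas (2026) derive generalization bounds from convergence of this kind. Tengler et al. (2026) study the manifold limit of training shallow networks. In these works the discretization error is a cost to be bounded. In our setting it is the cause of consistency.

**Overfitting.** Shi et al. (2024) study double descent for linear graph convolutions on block models. Huang et al. (2023) study benign overfitting of two-layer graph networks in a signal-plus-noise model. Both use noisy node features of high dimension. Our features are noiseless and have fixed dimension.

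### 2.2 Benign overfitting

**High dimension.** Interpolation can be consistent when many weak directions act as a ridge penalty (Bartlett et al., 2020; Liang & Rakhlin, 2020; Kobak et al., 2020; Ghorbani et al., 2021). Splitting a kernel matrix into a low-rank part and a nearly diagonal part is an idea from this literature. Our task is to show that message passing produces such a splitting.

**Fixed dimension.** Interpolation is inconsistent for Laplace kernels (Rakhlin & Zhai, 2019), Sobolev kernels (Buchholz, 2022) and ReLU tangent kernels (Haas et al., 2023). Theorem 2 is a result of this type and also uses a localized test function. Known consistent interpolators in fixed dimension use specially designed singular kernels (Belkin et al., 2019) or activation functions (Haas et al., 2023).

**Tools.** We locate the splitting with the typical-subspace method of quantum information theory (Schumacher, 1995; Hausladen et al., 1996).

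## 3 Preliminaries

### 3.1 Graph neural networks

**Setup.** Consider a graph on nodes $0,\dots,N-1$. Its shift operator $\mathbf S$ averages a signal over the neighbors of each node. Node $i$ has an input $\mathbf x_i\in\mathbb R^{p+1}$. With $\sigma(s)=\sqrt2\max(s,0)$, a GNN with $L$ layers of width $F$ computes

$$\mathbf x^1_i=\sigma\big(\mathbf H^1(\mathbf S\mathbf x)_i\big),\qquad \mathbf x_i^{l+1}=\sigma\big(F^{-1/2}\mathbf H^{l+1}(\mathbf S\mathbf x^l)_i\big),$$

and outputs the scalar $F^{-1/2}\mathbf H^{L+1}\mathbf x^L_i$. All weights are initialized as independent standard Gaussians.

**Tangent features.** As $F\to\infty$, training is described by the neural tangent kernel (Jacot et al., 2018; Du et al., 2019), which we write through its features. For $v$ in a separable Hilbert space, let $Z(v)$ be the centered Gaussian process with $\mathbb EZ(v)Z(v')=\langle v,v'\rangle$. Regard $\varphi(v)=\sigma(Z(v))$ and $\chi(v)=\sigma'(Z(v))$ as vectors in $L^2$. If $u$ is the cosine of the angle between $v$ and $v'$, then

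$$\langle\chi(v),\chi(v')\rangle=\kappa_0(u),\qquad \langle\varphi(v),\varphi(v')\rangle=\|v\|\|v'\|\kappa_1(u),$$

where $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Starting from $m^1=\psi^1=\mathbf S\mathbf x$, set

$$\Phi_i^l=\varphi(m_i^l)\oplus\big(\chi(m_i^l)\otimes\psi_i^l\big),\qquad m^{l+1}=\mathbf S\varphi(m^l),\qquad \psi^{l+1}=\mathbf S\Phi^l. \tag{1}$$

We omit the superscript when $l=L$. The tangent kernel of all the weights is $K_{ij}=\langle\Phi_i,\Phi_j\rangle$.

**The trained network.** Nodes $1,\dots,n$ have labels $y_1,\dots,y_n$, and node $0$ is unlabeled. Subtract the initial output of the network and run gradient flow on the squared loss to convergence. At infinite width the prediction at node $0$ is

$$\hat y_0=\sum_{k=1}^nw_ky_k,\qquad w=\big[(K_{jk})_{j,k=1}^n\big]^{\dagger}(K_{k0})_{k=1}^n. \tag{2}$$

Our theorems concern this predictor. It fits every training label when the matrix in brackets is invertible.

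### 3.2 Manifold neural networks

**Setup.** Let $\mathcal M\subset\mathbb R^{\mathsf M}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ with a smooth positive density $\rho$. Fix a smooth affinity $W:\mathcal M^2\to(0,\infty)$, and define the diffusion operator

$$\mathcal SV(x)=\int V\,d\nu_x,\qquad d\nu_x(y)=\frac{W(x,y)\,d\mu(y)}{\int W(x,\cdot)\,d\mu}.$$

**Manifold networks.** Let $f:\mathcal M\to\mathbb R^p$ be a continuous input signal. The MNN is obtained by replacing $\mathbf S$ with $\mathcal S$ and $\mathbf x$ with $(1,f)$. We write $\bar m^l,\bar\psi^l,\bar\Phi^l$ for the functions on $\mathcal M$ given by (1). For sample points $x_0,\dots,x_n$, the trained MNN is (2) with $K_{ij}=\langle\bar\Phi(x_i),\bar\Phi(x_j)\rangle$.

If $W$ is the heat kernel of the weighted Laplacian $\mathcal L_\rho$, then $\mathcal S=e^{-\mathcal L_\rho}$. This gives the MNN of Wang et al. (2025) with one diffusion step per layer and a linear readout.

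## 4 Generalization analysis of GNNs in the overfitting regime

**Definition 1** (Sampled graph of degree $\Delta$). Draw $x_0,\dots,x_{N-1}$ independently from $\mu$. Each node $i$ independently draws $\Delta$ neighbors $j\ne i$, with replacement and with probabilities proportional to $W(x_i,x_j)$. The entry $\mathbf S_{ij}$ is the fraction of these draws equal to $j$. The input is $\mathbf x_i=(1,f(x_i))$.

This directed graph is drawn once. The same graph is used in every layer, throughout training, and for prediction.

**Assumption 1** (Informative signal). The diffused signal $\mathcal Sf:\mathcal M\to\mathbb R^p$ is an embedding.

This holds for the heat kernel when $f$ is a finite list of Laplace eigenfunctions that embeds $\mathcal M$, because $\mathcal S$ only rescales them. It also holds for the Gaussian kernel $W(x,y)=e^{-|x-y|^2/4\epsilon}$ with $f(x)=x$, for every fixed bandwidth $\epsilon$. In that case $\mathcal Sf$ is the gradient of a rescaled log-partition function whose Hessian is positive definite along the affine hull of $\mathcal M$.

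**Assumption 2** (Noisy labels). The labels are $y_i=g(x_i)+\xi_i$ with $g\in L^2(\mu)$. Given the points and the graph, the $\xi_i$ are independent, centered, and have variance at most $\sigma_y^2$.

We measure the excess risk on an unlabeled node by

$$\mathcal R_n=\mathbb E\min\big\{1,(\hat y_0-g(x_0))^2\big\}.$$

Thus $\mathcal R_n\to0$ exactly when $\hat y_0-g(x_0)\to0$ in probability. Throughout, the depth $L\ge2$ is fixed, and $n<N\le n^A$ for a fixed $A>1$. Constants $c,C$ may depend on $\mathcal M,\mu,W,f,L,A$ and the number $\varepsilon$ below. They do not depend on $n,N,\Delta$ or the labels. All statements are for sufficiently large $n$.

### 4.1 Consistency on sparse graphs

Let $g_\theta(x)=\langle\theta,\varphi(\bar m(x))\rangle$, and define the approximation error

$$\mathcal A_g(s)=\inf_\theta\big\{\|g-g_\theta\|_{L^2(\mu)}^2+s\|\theta\|^2\big\}.$$

Proposition 1 shows that $\mathcal A_g(s)\to0$ as $s\to0$, for every $g\in L^2(\mu)$.

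**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon>0$. There is $C_0=C_0(d)$ such that, if*

$$(\log n)^{C_0}\le\Delta\le n^{2/d-\varepsilon}, \tag{3}$$

*then the trained GNN fits all $n$ labels exactly with probability at least $1-C/n$, and*

$$\mathcal R_n\le\frac{C(1+\sigma_y^2)}{(\log n)^{1/5}}+C\mathcal A_g\Big(\frac{\log n}{\Delta}\Big)\longrightarrow0 .$$

*Proof.* See Appendix E. ∎

The theorem needs no smoothness of $g$ and no tuning of the network. All nodes but the test node may be labeled.

**Corollary 1.** *In the setting of Theorem 1, suppose the labels take values in $\{-1,1\}$. The classifier $\operatorname{sign}\hat y$ has zero training error with probability tending to one, and its test error converges to the Bayes error given the latent position $x_0$.*

*Proof.* The excess error is $\mathbb E[|g(x_0)|;\ \operatorname{sign}\hat y_0\ne\operatorname{sign}g(x_0)]$. This is at most $\mathbb E\min\{1,|\hat y_0-g(x_0)|\}\le\mathcal R_n^{1/2}$. ∎

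### 4.2 Inconsistency on the manifold and on dense graphs

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with $\xi_i\sim\mathcal N(0,\sigma_y^2)$ independent of the points and the graph. For every $g$,*

$$\mathcal R_n\ge c\min\{1,\sigma_y^2\}$$

*in each of the following cases:*

1. *the predictor is the trained MNN;*
2. *the predictor is the trained GNN and $n^{2/d}\log n\le\Delta\le N$.*

*Proof.* See Appendix F. ∎

In both regimes, the tangent features of the GNN converge to those of the MNN uniformly over the nodes (Proposition 2). Convergence to the manifold limit therefore does not determine the risk after training. What determines it is the comparison between the convergence error $\Delta^{-1/2}$ and the spacing $n^{-1/d}$. These are the counterparts of the two terms in the bound of Wang et al. (2025). At the level of exponents, overfitting is benign exactly when the convergence error is the larger one.

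There is a consequence for design. Take a dense graph as in Theorem 2, and keep only the first $\Delta'$ draws at each node, with $\Delta'$ in the range (3). This single deletion of edges turns an inconsistent network into a consistent one.

The proof of Theorem 1 expands the kernel in powers of the cosine between node representations. Low powers span $o(n)$ directions, up to a small error. High powers make different nodes nearly orthogonal. Only the powers in between can transmit a substantial amount of label noise. Because the sampling fluctuations are infinite-dimensional, this intermediate range is narrow, and its weight is negligible compared with that of the high powers.

## 5 Conclusion

A wide ReLU GNN on a sparse sampled graph can interpolate noisy labels and reach the Bayes risk, although its manifold limit cannot. The critical degree is $n^{2/d+o(1)}$.

The results concern infinite width, a fixed affinity kernel, independent neighbor sampling, and unlabeled nodes of the training graph. Our rate is logarithmic and is not claimed to be sharp, so it does not account for the particular slopes measured by Wang et al. (2025). We leave open the behavior at bounded degree and inside the window $\Delta=n^{2/d+o(1)}$.

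## References

Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 2020.

Belkin, M., Rakhlin, A., and Tsybakov, A. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

Buchholz, S. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

Du, S., Hou, K., Póczos, B., Salakhutdinov, R., Wang, R., and Xu, K. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. *NeurIPS*, 2019.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

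Hamilton, W., Ying, R., and Leskovec, J. Inductive representation learning on large graphs. *NeurIPS*, 2017.

Hausladen, P., Jozsa, R., Schumacher, B., Westmoreland, M., and Wootters, W. Classical information capacity of a quantum channel. *Phys. Rev. A*, 1996.

Huang, W., Cao, Y., Wang, H., Cao, X., and Suzuki, T. Graph neural networks provably benefit from structural information: A feature learning perspective. arXiv:2306.13926, 2023.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

Keriven, N. and Viegas, Y. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

Kipf, T. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

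Kobak, D., Lomond, J., and Sanchez, B. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

Krishnagopal, S. and Ruiz, L. Graph neural tangent kernel: Convergence on large graphs. *ICML*, 2023.

Liang, T. and Rakhlin, A. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

Rasmussen, C. and Williams, C. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Schumacher, B. Quantum coding. *Phys. Rev. A*, 1995.

Shi, C., Pan, L., Hu, H., and Dokmanić, I. Homophily modulates double descent generalization in graph convolution networks. *PNAS*, 2024.

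Tengler, J., Brune, C., and Iglesias, J. A. Manifold limit for the training of shallow graph convolutional neural networks. arXiv:2601.06025, 2026.

Wang, Z., Cerviño, J., and Ribeiro, A. A manifold perspective on the statistical generalization of graph neural networks. *ICML*, 2025. arXiv:2406.05225.

Zhai, A. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.

## Appendix A. Properties of the manifold features

We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms, and $\circ$ for the entrywise product. We set

$$\Lambda=\log n,\qquad h=\sqrt{\Lambda/\Delta},\qquad \alpha=1+3/d\in(1,5/2].$$

Expand $\kappa_1(u)=\sum a_qu^q$ and $\kappa_0(u)=\sum b_qu^q$. The series of $\arcsin$ gives $b_q\asymp q^{-3/2}$ for odd $q$, and $a_q\asymp q^{-5/2}$ for even $q\ge2$. Also $a_0,a_1,b_0>0$, and all other coefficients vanish.

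The map $\varphi$ is $\sqrt2$-Lipschitz, and $\|\chi(v)-\chi(v')\|^2=\frac2\pi\angle(v,v')$. With $D\varphi(v)e=\chi(v)Z(e)$, we have

$$\|\varphi(v+e)-\varphi(v)-D\varphi(v)e\|^2\le C\|e\|^3/\|v\|. \tag{4}$$

Indeed, the remainder is at most $\sqrt2|Z(e)|\mathbf 1\{|Z(v)|\le|Z(e)|\}$. Integrating its square in polar coordinates in a plane containing $v$ and $e$ gives (4).

At every layer, on the graph and on the manifold,

$$c\le\|m^l\|\le\|\psi^l\|\le C. \tag{5}$$

The first inequality holds because $m^1$ has first coordinate $1$ and $\mathbb E\varphi(v)=\|v\|/\sqrt\pi$. The others follow from (1). Put $u_i=m_i/\|m_i\|$ and $\bar u^l=\bar m^l/\|\bar m^l\|$. For $l\ge2$ the vectors $m^l$ and $\bar m^l$ are nonnegative functions, so their inner products are nonnegative.

Only inner products of features enter (2). We may therefore also represent the features as

$$\Phi_i=\bigoplus_{q\ge0}u_i^{\otimes q}\otimes\zeta_{q,i},\qquad \zeta_{q,i}=\big(\sqrt{a_q}\,\|m_i\|,\ \sqrt{b_q}\,\psi_i\big). \tag{6}$$

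We call $q$ the *order* of a component. For $s\ge1$,

$$\|\zeta_{q,i}\|^2\le C(1+q)^{-3/2},\qquad \sum_{q>s}\|\zeta_{q,i}\|^2\asymp s^{-1/2}. \tag{7}$$

Finally, write $V^1=(1,f)$ and $V^{l+1}=\varphi(\bar m^l)$, so that $\bar m^l=\mathcal SV^l$. Let $V=V^L$.

**Proposition 1.** *Under Assumption 1 the following hold for $1\le l\le L$.*

1. *The maps $\bar m^l$ and $\bar\psi^l$ are smooth, and $1-|\langle\bar u^l(x),\bar u^l(y)\rangle|\ge c|x-y|^2$.*
2. *If a finite signed measure $\lambda$ satisfies $\int\varphi(\bar m^l)\,d\lambda=0$, then $\lambda=0$. In particular, the functions $g_\theta$ are dense in $L^2(\mu)$.*
3. *The $k$th largest eigenvalue of the covariance $\Sigma_x$ of $V$ under $\nu_x$ is of order $k^{-\alpha}$, uniformly in $x$.*

*Proof.* Smoothness follows from that of $W$. For $l=1$, claim 1 follows from Assumption 1, since $\bar m^1=(1,\mathcal Sf)$.

Suppose claim 1 holds at layer $l$. We have

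$$\Big\|\int\varphi(\bar m^l)\,d\lambda\Big\|^2=\sum_qa_q\Big\|\int(\bar u^l)^{\otimes q}\|\bar m^l\|\,d\lambda\Big\|^2 .$$

If this vanishes, then $\|\bar m^l\|\lambda$ annihilates all even polynomials in the coordinates of $\bar u^l$. These separate points, so the Stone–Weierstrass theorem gives claim 2.

If $\bar m^{l+1}(x)$ and $\bar m^{l+1}(y)$ are proportional, claim 2 shows that $\nu_x$ and $\nu_y$ are proportional, hence equal. Assumption 1 then gives $x=y$. Likewise, if $\partial_v\bar m^{l+1}(x)$ is a multiple of $\bar m^{l+1}(x)$, then $\partial_v\nu_x$ is a multiple of $\nu_x$. It has total mass zero, so it vanishes, and $v=0$. Thus $\bar u^{l+1}$ is an injective immersion of a compact manifold, and is bi-Lipschitz. Its inner products are nonnegative, so claim 1 holds at layer $l+1$.

For claim 3, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\int V\otimes V\,d\mu$. Here $V=\varphi(\bar m^{L-1})$, since $L\ge2$. Cover $\mathcal M$ by $k$ sets of diameter $Ck^{-1/d}$. By (4), on each set $V$ is within $Ck^{-3/(2d)}$ of a subspace of dimension $d+1$. Hence $\sum_{j>k}\gamma_j\le Ck^{-3/d}$.

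The $\gamma_j$ are also the eigenvalues of the integral operator with kernel $\langle V(x),V(y)\rangle$. This operator dominates the operator $B$ obtained by keeping the terms $s\le q\le2s$ of $\kappa_1$. We have $\operatorname{tr}B\ge cs^{-3/2}$. Claim 1 and the Schur test give $\|B\|\le Cs^{-3/2-d/2}$. Taking $s$ to be a large multiple of $k^{2/d}$ yields

$$\sum_{j>k}\gamma_j\ge\operatorname{tr}B-k\|B\|\ge ck^{-3/d}.$$

The two tail bounds and monotonicity give $\gamma_k\asymp k^{-\alpha}$. Finally, $d\nu_x/d\mu$ is bounded above and below, and centering is a rank-one perturbation. ∎

## Appendix B. Convergence of the GNN to the MNN

We use the following inequality (Pinelis, 1994). If $X_k$ are independent centered vectors in a Hilbert space and $\|X_k\|\le r_k$, then

$$\mathbb P\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum r_k^2}\Big).$$

Let $\nu_i^N$ be the law of the position of one neighbor of $i$, given all the points. Let $U$ be a fixed bounded function on $\mathcal M$ with values in a Hilbert space. Apply the inequality first to the points and then to the draws. This gives

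$$\max_i\Big\|\int U\,d\nu_i^N-\mathcal SU(x_i)\Big\|\le C\sqrt{\Lambda/N},\qquad \max_i\Big\|(\mathbf SU)_i-\int U\,d\nu_i^N\Big\|\le Ch. \tag{8}$$

Since $\log N\le A\Lambda$, the failure probability can be made smaller than any fixed power of $1/N$.

**Proposition 2.** *Suppose $\Lambda^2\le\Delta\le N$. With probability at least $1-C/n$, every node satisfies*

$$\|m_i-\bar m(x_i)\|\le Ch,\qquad\|\psi_i-\bar\psi(x_i)\|^2\le Ch^{7/5},\qquad\|\Phi_i-\bar\Phi(x_i)\|^2\le Ch, \tag{9}$$

$$\|m_i-(\mathbf SV)_i\|\le C\big(h^{3/2}+\sqrt{\Lambda/N}\big). \tag{10}$$

*Proof.* We prove each bound by induction on the layer. The first bound in (9) follows from (8) and the Lipschitz property of $\varphi$.

For (10), put $e_j=(\mathbf SV^l)_j-\bar m^l(x_j)$ and $r_l=\max_j\|m_j^l-(\mathbf SV^l)_j\|$. Then $r_1=0$, and (4) gives

$$m_i^{l+1}-(\mathbf SV^{l+1})_i=\sum_j\mathbf S_{ij}\,D\varphi(\bar m^l(x_j))\,e_j+O(r_l+h^{3/2}).$$

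Condition on the points and on row $i$ of $\mathbf S$. Since $\mathbf S_{ii}=0$, the sum splits into independent terms, one for each draw of each neighbor $j$, of norm at most $C\mathbf S_{ij}/\Delta$. Its mean is $O(\sqrt{\Lambda/N})$ by (8). A binomial tail bound gives $\max_{i,j}\mathbf S_{ij}\le C\Lambda/\Delta$, and hence $\sum_j\mathbf S_{ij}^2\le C\Lambda/\Delta$. The deviation from the mean is therefore $O(h^2)$, simultaneously for all $i$. This proves (10).

For $\psi$, put $\delta_j=\chi(m_j^l)-\chi(\bar m^l(x_j))$, so that $\|\delta_j\|^2\le Ch$. By (1) and (8),

$$\|\psi_i^{l+1}-\bar\psi^{l+1}(x_i)\|\le Ch+\max_j\|\psi_j^l-\bar\psi^l(x_j)\|+C\Big(\sum_{j,k}\mathbf S_{ij}\mathbf S_{ik}|\langle\delta_j,\delta_k\rangle|\Big)^{1/2}.$$

Set $r=h^{1/5}$. The inner product $\langle\delta_j,\delta_k\rangle$ is a mixed second difference of the kernel of $\chi$, with increments $O(h)$. If $|x_j-x_k|\ge r$, Proposition 1 and the bound $|\kappa_0'(u)|+|\kappa_0''(u)|\le C(1-u^2)^{-3/2}$ show that it is $O(h^2r^{-3})=O(h^{7/5})$.

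The remaining pairs have total weight at most $C(r^d+h)\le Ch^{2/5}$. To see this, apply (8) to the indicators of the balls of radius $2r$ centered on a fixed $r$-net. Each such pair has $|\langle\delta_j,\delta_k\rangle|\le Ch$. This proves the second bound in (9), and the third follows from (1). ∎

## Appendix C. Gaussian kernels in infinite dimension

For $a$ in a Hilbert space, define the unit vector

$$\omega(a)=e^{-\|a\|^2/2}\bigoplus_{k\ge0}\frac{a^{\otimes k}}{\sqrt{k!}}.$$

It satisfies $\langle\omega(a),\omega(b)\rangle=e^{-\|a-b\|^2/2}$, and hence $\|\omega(a)-\omega(b)\|\le\|a-b\|$.

These vectors approximate tensor powers. Fix a unit vector $e$, and consider unit vectors $u=\sqrt{1-\|v\|^2}\,e+v$ with $v\perp e$. By the binomial theorem,

$$J_q:\ u^{\otimes q}\longmapsto\bigoplus_{k\le q}\Big[\binom qk(1-\|v\|^2)^{q-k}\Big]^{1/2}v^{\otimes k}$$

preserves inner products, so it extends to a linear isometry. The components of $J_qu^{\otimes q}$ and $\omega(\sqrt q\,v)$ point in the same directions. Their squared norms are the probabilities of $\mathrm{Bin}(q,\|v\|^2)$ and $\mathrm{Poisson}(q\|v\|^2)$. These laws are at total variation distance at most $\|v\|^2$ (Barbour & Hall, 1984). Therefore

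$$\|J_qu^{\otimes q}-\omega(\sqrt q\,v)\|^2\le2\|v\|^2. \tag{11}$$

**Proposition 3.** *Let $G$ be a centered Gaussian vector with covariance eigenvalues $\gamma_k\asymp k^{-\alpha}$. Let $p_j(t)$ be the eigenvalues of*

$$R_t=\mathbb E\,\omega(\sqrt tG)\otimes\omega(\sqrt tG),$$

*which sum to one, and let $H(t)=-\sum_jp_j(t)\log p_j(t)$. Then $H$ is continuous and increasing, and*

$$H(t)\asymp tH'(t)\asymp t^{1/\alpha}\qquad(t\ge1).$$

*Moreover, for every $B>0$ there is $c>0$ such that, for $0<t\le B\Lambda^\alpha$,*

$$\sum_{j:\ |\log p_j(t)+H(t)|\ge\Lambda^{3/5}}p_j(t)\le2e^{-c\Lambda^{1/5}}. \tag{12}$$

*Proof.* The $p_j(t)$ are the eigenvalues of the kernel $e^{-t\|a-b\|^2/2}$ under the law of $G$. In one dimension, with variance $\gamma_k$, these are $(1-\beta_k)\beta_k^j$ for $j\ge0$, where $\beta_k\in(0,1)$ solves $\beta_k/(1-\beta_k)^2=t\gamma_k$ (Rasmussen & Williams, 2006, §4.3). Eigenvalues multiply across independent coordinates. This remains true for infinitely many coordinates, because truncating $G$ approximates $R_t$ in trace norm.

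Let $I$ take the value $-\log p_j(t)$ with probability $p_j(t)$. Then $I$ has the law of

$$\sum_k\big[-\log(1-\beta_k)-j_k\log\beta_k\big],$$

where the $j_k$ are independent geometric variables with ratios $\beta_k$, and $\mathbb EI=H(t)$. Differentiation gives

$$tH'(t)=\sum_k\frac{\beta_k\log(1/\beta_k)}{1-\beta_k^2},\qquad \frac{d^2}{ds^2}\log\mathbb Ee^{sI}=\sum_k\frac{\beta_k^{1-s}\log^2\beta_k}{(1-\beta_k^{1-s})^2}.$$

Fix $s_0>0$ with $\alpha(1-2s_0)>1$. For $|s|\le s_0$, each term of either sum is at most $C\min\{1,t\gamma_k\}^{1-2s_0}$. Both sums are thus at most $C(1+t)^{1/\alpha}$. Each term of the first sum with $t\gamma_k\ge1$ is at least $c$. These bounds give the claims on $H$.

For $t\le B\Lambda^\alpha$ they also give $\mathbb Ee^{s(I-H(t))}\le e^{C\Lambda s^2}$ whenever $|s|\le s_0$. Chernoff's bound yields (12). ∎

## Appendix D. Structure of the kernel matrix

Assume (3), and let $K$ be the kernel matrix on nodes $0,\dots,n$. Set

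$$T=\Lambda^\alpha,\qquad\tau=(\Delta T)^{-1/2},\qquad\eta=\Lambda^{-3},\qquad P=n\Delta^{-d/2},\qquad\vartheta=\Lambda^{3/5}.$$

The number of labeled points in a ball of radius $\Delta^{-1/2}$ is of order $P$. By (3), $\log P\asymp\Lambda$ and $\Delta/N\le n^{-\varepsilon}$.

Finitely many errors of the form $\Lambda^a\Delta^{-b}$ occur below, with $a$ and $b>0$ depending only on $d$. We choose $C_0$ so that all of them are at most $\eta^2$. In particular, writing $m_i^0=(\mathbf SV)_i$, the bound (10) becomes

$$\sqrt\Delta\,\|m_i-m_i^0\|\le C\eta. \tag{13}$$

Given the points, the vectors $m_i^0$ are independent. Let $\Sigma_i^N$ be the covariance of $V$ under $\nu_i^N$. By (8), we may restrict to configurations of points for which

$$\Big\|\int V\,d\nu_i^N-\bar m(x_i)\Big\|+\|\Sigma_i^N-\Sigma_{x_i}\|_F+|\operatorname{tr}(\Sigma_i^N-\Sigma_{x_i})|\le C\sqrt{\Lambda/N}. \tag{14}$$

By a binomial tail bound and a net, we may also assume that every cube in $\mathbb R^{\mathsf M}$ of side $\Lambda^2\Delta^{-1/2}$ contains at most $CP\Lambda^{2d}$ of the points $x_0,\dots,x_n$. The excluded configurations have probability $O(1/n)$.

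### D.1 The smallest eigenvalue

**Proposition 4.** *There is $C_*$ such that, with probability at least $1-C/n$,*

$$\langle u_i,u_j\rangle^q\le n^{-2}\qquad\text{for all }0\le i<j\le n\text{ and }q\ge C_*\Delta T, \tag{15}$$

*and $K\succeq c\tau I$.*

*Proof.* Fix $i\ne j$, and condition on the points and on row $j$. Let $\Pi$ project orthogonally to $m_j^0$, and put $X=\sqrt\Delta\,\Pi m_i^0$ and $Y(y)=Z(\Pi V(y))$. For $t>0$, the Gaussian characteristic function gives

$$\mathbb Ee^{-t\|X\|^2/2}\le\mathbb E_Z\Big|\int e^{\mathrm i\sqrt{t/\Delta}\,Y}\,d\nu_i^N\Big|^\Delta .$$

Take $t$ to be a constant multiple of $T$. Except with probability $2Ne^{-c\Lambda^2}$, we have $|Y|\le\Lambda$ at all sample points. The phases in the integral then differ by at most one. Apply $\cos s\le1-s^2/4$, valid for $|s|\le1$, to the squared modulus of the integral. This bounds its $\Delta$th power by $\exp(-\frac t4\operatorname{Var}_{\nu_i^N}Y)$. Hence

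$$\mathbb Ee^{-t\|X\|^2/2}\le\det\big(I+\tfrac t2\Pi\Sigma_i^N\Pi\big)^{-1/2}+2Ne^{-c\Lambda^2}.$$

By Proposition 1, (14) and interlacing, $\Pi\Sigma_i^N\Pi$ has at least $5\Lambda$ eigenvalues above $c/T$. If $t/T$ is a large enough constant, the right side is at most $2n^{-5}$. Markov's inequality gives $\mathbb P(t\|X\|^2\le2\Lambda)\le2n^{-4}$.

By a union bound, all angles between the $m_i^0$ are at least $c\sqrt{\Lambda/(\Delta T)}$. Since $\eta=o(\sqrt{\Lambda/T})$, (13) gives the same bound for the $m_i$. This proves (15).

For $q\ge C_*\Delta T$, the matrix $(\langle u_i,u_j\rangle^q)$ is therefore at least $I/2$. The Schur product theorem, (6) and (7) give

$$K\succeq\tfrac12\operatorname{diag}\Big(\sum_{q\ge C_*\Delta T}\|\zeta_{q,i}\|^2\Big)\succeq c\tau I.\qquad∎$$

### D.2 Low rank plus diagonal

Let $\Omega$ be the event on which the restrictions above and the conclusions of Propositions 2 and 4 hold. Then $\mathbb P(\Omega)\ge1-C/n$. Write $\mathbb E_\Omega X=\mathbb E[X\mathbf 1_\Omega]$.

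**Proposition 5.** *On $\Omega$ there is a decomposition $K=D+K'+K''$, where $D$ is diagonal and*

$$c\tau I\preceq D\preceq C\tau I,\qquad\operatorname{rank}K'\le n/\Lambda,\qquad\mathbb E_\Omega\|K''\|_1\le Cn\tau\Lambda^{-1/5}.$$

*Proof.* We condition on an admissible configuration of points throughout.

**Step 1: Gaussian coupling.** Partition $\mathcal M$ into at most $C(\sqrt\Delta/\eta)^d$ cells of diameter at most $\eta/\sqrt\Delta$, and choose a center in each. Let $z$ be the center of the cell containing $x_i$.

We use Theorem 1.1 of Zhai (2018). It states that the sum of $\Delta$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $B$, divided by $\sqrt\Delta$, is within $W_2$ distance $5\sqrt kB(1+\log\Delta)/\sqrt\Delta$ of the centered Gaussian with the same covariance. We also use the Powers–Størmer inequality in the form

$$W_2^2\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1 .$$

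Apply both on the span of the first $k=\lceil\sqrt\Delta\rceil$ eigenvectors of $\Sigma_z$. By (14) and smoothness in $x$, the operators $\Sigma_i^N$ and $\Sigma_z$ differ by $O(h)$ in trace and in Hilbert–Schmidt norm. Their compressions to the span differ by $O(\sqrt kh)$ in trace norm. On the orthogonal complement, both have trace $O(k^{-3/d}+\sqrt kh)$. We can thus couple row $i$ with $G_i^0\sim\mathcal N(0,\Sigma_z)$ so that

$$\mathbb E\big\|\sqrt\Delta(m_i^0-\mathbb Em_i^0)-G_i^0\big\|^2\le C\big(k\Lambda^2/\Delta+\sqrt kh+k^{-3/d}\big)\le C\eta^2.$$

We do this independently for each row.

Let $v_i$ and $G_i$ be the projections of $u_i$ and $G_i^0/\|\bar m(z)\|$ orthogonally to $\bar u(z)$. By (9), (13) and (14),

$$\|v_i\|\le Ch\ \text{ on }\Omega,\qquad\mathbb E_\Omega\|\sqrt\Delta\,v_i-G_i\|^2\le C\eta^2 .$$

Using (11) with $e=\bar u(z)$, we obtain

$$\mathbb E_\Omega\big\|J_qu_i^{\otimes q}-\omega\big(\sqrt{q/\Delta}\,G_i\big)\big\|^2\le C\big(h^2+\eta^2q/\Delta\big). \tag{16}$$

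The $G_i$ are independent, and their law depends only on the cell. By Proposition 1 and interlacing, Proposition 3 applies to them with uniform constants. Denote its operators and entropy by $R_{z,t}$ and $H_z$.

**Step 2: the middle orders.** Define $t_z^\pm$ by $H_z(t_z^\pm)=\log P\pm2\vartheta$. Proposition 3 gives

$$t_z^\pm\asymp T,\qquad\log(t_z^+/t_z^-)\le C\vartheta/\Lambda=C\Lambda^{-2/5}.$$

Split (6) as $\Phi_i^{\rm low}+\Phi_i^{\rm mid}+\Phi_i^{\rm high}$, according to whether $q\le\Delta t_z^-$, $\Delta t_z^-<q\le\Delta t_z^+$, or $q>\Delta t_z^+$. By (7),

$$\|\Phi_i^{\rm mid}\|^2\le C\tau\Lambda^{-2/5},\qquad D_{ii}:=\|\Phi_i^{\rm high}\|^2\asymp\tau. \tag{17}$$

**Step 3: the low orders have small rank.** Fix a cell, and apply the isometries $J_q$ to the components of $\Phi_i^{\rm low}$. We make four replacements and bound the mean squared error of each on $\Omega$.

1. Replace $\zeta_{q,i}$ by $\bar\zeta_q=(\sqrt{a_q}\|\bar m(z)\|,\sqrt{b_q}\,\bar\psi(z))$. By (9), the error is at most $Ch^{7/5}$.
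2. Replace $J_qu_i^{\otimes q}$ by $\omega(\sqrt{q/\Delta}\,G_i)$. By (7) and (16), the error is at most $C(h^2+\eta^2\tau T)$.
3. Round $\sqrt{q/\Delta}$ down to a multiple $s(q)$ of $\eta$. The error is at most $C\sum_{q\ge1}q^{-3/2}\min\{q/\Delta,\eta^2\}\le C\eta\tau\sqrt T$.
4. For $s=s(q)>0$, apply the projection $\Pi_s$ onto the eigenvectors of $R_{z,s^2}$ with eigenvalue at least $e^\vartheta/P$. Since $H_z(s^2)\le\log P-2\vartheta$, (12) bounds the discarded mass. The orders concerned have total weight at most $C/(\eta\sqrt\Delta)$. The error is therefore at most $C\tau\sqrt T\eta^{-1}e^{-c\Lambda^{1/5}}$.

Each error is at most $C\tau/\Lambda$. Let $\Pi_0$ project onto $\omega(0)$. The resulting vector is

$$\bigoplus_{q\le\Delta t_z^-}\Pi_{s(q)}\,\omega(s(q)G_i)\otimes\bar\zeta_q .$$

It is a fixed linear function of the vectors $\Pi_s\omega(sG_i)$. There are at most $C\sqrt T/\eta$ values of $s$, and $\operatorname{rank}\Pi_s\le Pe^{-\vartheta}$. So all these vectors from one cell lie in a space of dimension at most $C\sqrt T\eta^{-1}Pe^{-\vartheta}$.

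Map them back with the contractions $J_q^*$, and collect the results from all cells as the rows of an operator $\Phi'$. Then

$$\operatorname{rank}\Phi'\le C\sqrt T\eta^{-d-1}ne^{-\vartheta}\le\frac n{2\Lambda},\qquad\mathbb E_\Omega\|\Phi^{\rm low}-\Phi'\|_F^2\le\frac{Cn\tau}\Lambda. \tag{18}$$

**Step 4: the high orders are nearly orthogonal.** Fix $q$. Let $U_q=(\langle u_i,u_j\rangle^q)$, indexed by the nodes for which $q$ is a high order. We claim that

$$\mathbb E_\Omega\|U_q-I\|_1\le Cn\Lambda^{-1/2}. \tag{19}$$

For $q\ge C_*\Delta T$ this follows from (15). Assume then that $c\Delta T\le q<C_*\Delta T$, and put $t=q/\Delta$. We repeatedly use

$$\|XX^*-YY^*\|_1\le(\|X\|_F+\|Y\|_F)\,\|X-Y\|_F. \tag{20}$$

Tile $\mathbb R^{\mathsf M}$ by cubes of side $\Lambda^2\Delta^{-1/2}$. By averaging over translations, we can place the tiling so that at most $Cn/\Lambda$ of the points $x_0,\dots,x_n$ are within $\Lambda\Delta^{-1/2}$ of a face. By (20), deleting those points changes $U_q-I$ by at most $Cn\Lambda^{-1/2}$ in trace norm.

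Two remaining points in different cubes satisfy $\|u_i-u_j\|\ge c\Lambda\Delta^{-1/2}$, by Proposition 1 and (9). Their entry of $U_q$ is at most $e^{-c\Lambda^2}$. It remains to treat the diagonal blocks, one for each cube.

For a node $i$ whose cell has center $z$, let $\Pi$ project onto the eigenvectors of $R_{z,t}$ with eigenvalue at most $e^{-\vartheta}/P$. Set

$$Y_i=J_q^*\,\Pi\,\omega(\sqrt tG_i).$$

These vectors lie in a common tensor power and are independent. They satisfy $\|Y_i\|\le1$ and $\mathbb EY_i\otimes Y_i\preceq(e^{-\vartheta}/P)I$. Since $H_z(t)\ge\log P+2\vartheta$, (12) and (16) give

$$\mathbb E_\Omega\|u_i^{\otimes q}-Y_i\|^2\le C/\Lambda .$$

By (20) and Cauchy–Schwarz, replacing every block by the Gram matrix of the $Y_i$ costs at most $Cn\Lambda^{-1/2}$ in expected trace norm. The same bound holds for $\mathbb E_\Omega\sum_i(1-\|Y_i\|^2)$.

For $i\ne j$, independence gives $\mathbb E\langle Y_i,Y_j\rangle^2\le e^{-\vartheta}/P$. A block has size $b\le CP\Lambda^{2d}$, and $\|\cdot\|_1\le\sqrt b\,\|\cdot\|_F$ on it. Its off-diagonal part thus has expected trace norm at most

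$$b\,(be^{-\vartheta}/P)^{1/2}\le b/\Lambda .$$

Summing over the blocks proves (19).

If $\Gamma$ is a Gram matrix, then $\|X\circ\Gamma\|_1\le\max_i\Gamma_{ii}\,\|X\|_1$. Apply this with $X=U_q-I$ and $\Gamma_{ij}=\langle\zeta_{q,i},\zeta_{q,j}\rangle$, and sum over $q\ge c\Delta T$. By (7) and (19),

$$\mathbb E_\Omega\big\|\Phi^{\rm high}(\Phi^{\rm high})^*-D\big\|_1\le Cn\tau\Lambda^{-1/2}. \tag{21}$$

**Step 5: conclusion.** Put $B=\Phi-\Phi'$, $K'=\Phi'\Phi^*+B\Phi'^*$ and $K''=BB^*-D$. Then $K=D+K'+K''$, and $\operatorname{rank}K'\le n/\Lambda$. By (17) and (18),

$$\|\Phi^{\rm high}\|_F^2\le Cn\tau,\qquad\mathbb E_\Omega\|B-\Phi^{\rm high}\|_F^2\le Cn\tau\Lambda^{-2/5}.$$

Now (20) and (21) give the bound on $K''$. ∎

## Appendix E. Proof of Theorem 1

On $\Omega$ the matrix $K$ is positive definite, so the network interpolates. Let $Q=K^{-1}$ and

$$X=Q-D^{-1}=-QK'D^{-1}-QK''D^{-1}.$$

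Propositions 4 and 5 give $\|X\|\le C/\tau$. The first term on the right has rank at most $n/\Lambda$. The second has trace norm at most $C\tau^{-2}\|K''\|_1$. By Weyl's inequality, the singular values of $X$ after the first $\lfloor n/\Lambda\rfloor$ sum to at most this trace norm. Therefore

$$\tau^2\,\mathbb E_\Omega\|X\|_F^2\le C\big(n/\Lambda+\tau^{-1}\mathbb E_\Omega\|K''\|_1\big)\le Cn\Lambda^{-1/5}. \tag{22}$$

Let $\mathbf g=(g(x_i))_{i=0}^n$, and fix $\theta$. In the representation (1), write $\mathbf g=\Phi(\theta\oplus0)+\mathbf e$, where $\mathbf e_i=g(x_i)-\langle\theta,\varphi(m_i)\rangle$. We have $\|Q\Phi\|^2=\|Q\|\le C/\tau$, so

$$\tau^2\|Q\mathbf g\|^2\le C\big(\|\mathbf e\|^2+\tau\|\theta\|^2\big).$$

By (9), $\mathbb E_\Omega\|\mathbf e\|^2\le Cn(\|g-g_\theta\|^2_{L^2(\mu)}+h^2\|\theta\|^2)$. Since $\tau\le1\le nh^2$, minimizing over $\theta$ gives

$$\tau^2\,\mathbb E_\Omega\|Q\mathbf g\|^2\le Cn\mathcal A_g(h^2). \tag{23}$$

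Block inversion shows that the weights in (2) are $w_k=-Q_{0k}/Q_{00}$. Hence

$$g(x_0)-\hat y_0=\frac{(Q\mathbf g)_0+\sum_{k\ge1}Q_{0k}\xi_k}{Q_{00}}.$$

For $0\le i\le n$, define

$$E_i=\min\Big\{1,\ \frac{(Q\mathbf g)_i^2+\sigma_y^2\sum_{k\ne i}Q_{ik}^2}{Q_{ii}^2}\Big\},$$

with $E_i=1$ if $K$ is singular. Averaging over the label noise and using Jensen's inequality gives $\mathcal R_n\le\mathbb EE_0$. The nodes are exchangeable, so all the $E_i$ have the same mean.

On $\Omega$, at most $C\tau^2\|X\|_F^2$ indices have $Q_{ii}<1/(2D_{ii})$. For the other indices, $Q_{ii}^{-2}\le C\tau^2$. The off-diagonal entries of $Q$ and $X$ agree. Thus

$$\sum_{i=0}^nE_i\le C\tau^2\big((1+\sigma_y^2)\|X\|_F^2+\|Q\mathbf g\|^2\big).$$

Take expectations, divide by $n+1$, and use (22), (23) and $\mathbb P(\Omega^c)\le C/n$. This gives the stated bound. It tends to zero because $h\to0$ and the $g_\theta$ are dense in $L^2(\mu)$. ∎

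## Appendix F. Proof of Theorem 2

Put $r=n^{-1/d}$. For the GNN we have $h\le r$, and we work on the event of Proposition 2. For the MNN, (9) holds with zero error. The rest of the argument is the same in both cases.

With probability at least $3/4$, some labeled point $x_j$ is within $Cr$ of $x_0$. Then $\|\Phi_0-\Phi_j\|^2\le Cr$, by (9) and Proposition 1. The vector $\sum_kw_k\Phi_k$ is the orthogonal projection of $\Phi_0$ onto the span of the labeled features. Hence

$$\Big\|\Phi_0-\sum_kw_k\Phi_k\Big\|^2\le Cr. \tag{24}$$

Let $R=Br$, where $B\ge1$ is a constant to be chosen. Let $\theta$ be the part of $\Phi_0$ of orders $q>R^{-2}$, rescaled so that $\langle\theta,\Phi_0\rangle=1$. By (7), $\|\theta\|^2\le C/R$. Proposition 1 and (9) give $1-\langle u_0,u_k\rangle\ge c|x_0-x_k|^2-Cr^2$, so

$$|\langle\theta,\Phi_k\rangle|\le C\langle u_0,u_k\rangle^{R^{-2}}\le Ce^{-c|x_0-x_k|^2/R^2}.$$

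Choose $B$ so large that $\|\theta\|^2$ times the right side of (24) is at most $1/4$. Then $\sum_kw_k\langle\theta,\Phi_k\rangle\ge1/2$, and Cauchy–Schwarz gives

$$\|w\|^2\ge c\Big(\sum_{k=1}^ne^{-2c|x_0-x_k|^2/R^2}\Big)^{-1}.$$

The sum has expectation at most $CnR^d=CB^d$. By Markov's inequality, $\|w\|^2\ge c$ with probability at least $1/2$.

Given the points and the graph, $\hat y_0-g(x_0)$ is Gaussian with variance $\sigma_y^2\|w\|^2$. Whatever its mean, its absolute value is at least $\sigma_y\|w\|/2$ with probability at least $1/2$. Therefore $\mathcal R_n\ge c\min\{1,\sigma_y^2\}$. ∎
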